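# Near-Optimal First-Order Margin Bounds for All Approximate Stationary Points of Nonconvex Positive and Unlabeled Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—The large-margin label-calibrated support vector machine (LLSVM) of Gong, Liu, Yang, and Tao learns from positive and unlabeled data by minimizing a nonconvex objective. Its known generalization bound has order $\sqrt{\Lambda/s}/\rho$, where $\Lambda$ is the total weight of the losses, $s$ is the sample size, and $\rho$ is the margin. No bound based only on the norm of the classifier can avoid the factor $1/\rho$. We show that stationarity removes it. Up to logarithms, every point with gradient norm at most $\varepsilon$ and empirical margin error $\lambda$ has generalization gap at most $\sqrt{\lambda\Gamma/s}+\Gamma/s+(\lambda^2\Lambda\Gamma/(\rho s^2))^{1/3}$ on each sample, where $\Gamma=\Lambda+\varepsilon^2/\rho^2$. The bound is dimension-free. It holds simultaneously for global minima, local minima, saddle points, and inexact solutions, at margins down to order $\Lambda/s$. Lower bounds show that this threshold is necessary and that, for $\varepsilon\ge\rho\sqrt\Lambda$, the rate is optimal up to logarithms.**

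***Index Terms*—Generalization bound, margin, nonconvex optimization, positive and unlabeled learning (PU learning), stationary point.**

## I. Introduction

In positive and unlabeled learning (PU learning), a binary classifier must be built without any example known to be negative. A disease registry, for instance, lists confirmed patients and says nothing about the untested population. Since the error cannot be read off a labeled test set, guarantees computed from the PU data themselves are especially useful.

Gong *et al.* [1] proposed LLSVM for this problem. It fits the $p$ positive examples, pushes the $u$ unlabeled examples away from the boundary, and limits their scores. Their main theorem compares the risk $R$ of the learned classifier with its empirical PU margin error $\hat R^\rho$. For data in the unit ball and loss weights $\alpha,\beta,\gamma$, it gives

$$R(\hat\omega)-\hat R^\rho(\hat\omega)\lesssim\frac{\sqrt{\alpha+\beta+\gamma t^2}}{\rho}\Big(\frac1{\sqrt p}+\frac1{\sqrt u}\Big)+\sqrt{\frac{\ln(1/\delta)}{\min(p,u)}},\tag{1}$$

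where $t$ is a calibration threshold. (The last term is printed in [1] with $p+u$. Because the two samples are averaged separately, the argument supports $\min(p,u)$.)

The proof of (1) uses the objective only to bound $\|\hat\omega\|$. That approach has been taken to its limit by Larsen and Schalburg [7], whose bound is tight for halfspaces of a given norm. We use a different fact, namely that the gradient at the output is small. Table I compares the results.

TABLE I. Gap on one sample, with $\Lambda=1+\alpha+\beta+\gamma$, $\chi=\Lambda/s$, and margin error $\lambda$. Logarithms are omitted, and the squared norm is bounded by $O(\Lambda)$.

| Result | Gap | Informative for |
|---|---|---|
| Gong *et al.* [1] | $\sqrt\chi/\rho$ | $\rho\gg\sqrt\chi$ |
| Larsen and Schalburg [7] | $\sqrt{\lambda\chi}/\rho+\chi/\rho^2$ | $\rho\gg\sqrt\chi$ |
| Theorem 1, $\varepsilon\le\rho\sqrt\Lambda$ | $\sqrt{\lambda\chi}+\chi+(\lambda^2\chi^2/\rho)^{1/3}$ | $\rho\gg\chi$ |

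Wherever the first two rows are informative, the third is smaller by a factor of at least $1/\rho$. It also remains informative at quadratically smaller margins. Theorem 1 further quantifies the cost of inexact optimization, and Theorem 7 gives the corresponding lower bounds.

The proof has two main ingredients. First, the objective is strongly convex outside $O(\Lambda)$ directions, so its stationary points can be described by a short list. Second, a sample on which some stationary point overfits can be modified in very many ways that nearly preserve that point. Counting these modifications shows that such samples are rare.

## II. Related Work

Risk bounds for PU learning rest on rewriting the risk in terms of the positive and marginal distributions [2], [3]. Mansouri and Ben-David [4] give upper and lower sample bounds for VC classes. These analyses, like (1), depend on the size of a fixed hypothesis class.

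For halfspaces, the Rademacher bound of Bartlett and Mendelson [5] was refined into first-order bounds, which improve when the margin error is small. Grønlund *et al.* [6] proved nearly matching upper and lower bounds of this kind, and [7] closed the gap. Hanneke and Kontorovich [8] give sharp bounds for the hard-margin SVM, but they require separable labeled data.

A third line of work uses stability [9], [10]. Nguyen-Cung and Nguyen [11] obtained the bound without logarithmic factors, and Dewasurendra [12] proved it optimal. For a convex Lipschitz loss of weight $\Lambda$, it gives a gap of order $s^{-1/2}+\Lambda/(\rho s)$ at constant confidence. This does not extend to LLSVM, whose global minimizers can have gap of order $\sqrt{\Lambda/s}$ at a constant margin (Theorem 7).

The closest approach to ours is that of Liu *et al.* [13], who confine the output of a stable algorithm to a small ball. Studying the outputs reachable from a double sample goes back to Herbrich and Williamson [14]; see also [15]. We borrow several further tools. Lemma 4 combines Maurey's argument with Zhang's perceptron cover [16], in the way entropy numbers are multiplied in [17]. Lemma 5 is a quantitative Lyapunov–Schmidt reduction. The final count follows the switching method of combinatorics [18], and its feedback rule was inspired by self-balancing walks [19].

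## III. Problem Formulation

### A. Model

We observe $p$ i.i.d. points from $P(X\mid Y=1)$ and, independently, $u$ i.i.d. points from $P(X)$. Call these samples $\mathcal P$ and $\mathcal U$, and put $n=p+u$ and $\pi_+=P(Y=1)$. The LLSVM objective [1, Eq. (9)] is

$$J(\omega)=\frac12\|\omega\|^2+\frac1p\sum_{x\in\mathcal P}\phi_P(\omega^\top x)+\frac1u\sum_{x\in\mathcal U}\phi_U(\omega^\top x),$$

$$\phi_P(z)=\alpha(1-z)_+^2,\qquad\phi_U(z)=\beta e^{-3z^2}+\gamma(\Phi(z)-t)_+^2.$$

Here $\Phi(z)=(2/\pi)\arctan z$, and $\alpha,\beta,\gamma\ge0$ and $t\in[-1,1]$ are fixed. Define

$$E_P(\omega)=P(\omega^\top X\le0\mid Y=1),\qquad \hat E_P(\omega)=\tfrac1p\#\{x\in\mathcal P:\omega^\top x\le\rho\},$$

$$E_U(\omega)=P(\omega^\top X\ge0),\qquad \hat E_U(\omega)=\tfrac1u\#\{x\in\mathcal U:\omega^\top x\ge-\rho\}.$$

As in [1], let $R(\omega)=P(Y\omega^\top X\le0)$ and $\hat R^\rho=2\pi_+\hat E_P+\hat E_U-\pi_+$. Splitting $E_U$ by class gives

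$$R-\hat R^\rho\le2\pi_+(E_P-\hat E_P)+(E_U-\hat E_U),\tag{2}$$

with equality if $P(\omega^\top X=0)=0$.

### B. Optimization

We call $\omega$ *$\varepsilon$-stationary* if $\|\nabla J(\omega)\|\le\varepsilon$. Unlike global optimality, this can be checked after training. Nothing else is assumed about the solver.

We take $\|X\|\le1$ and write $\Lambda=1+\alpha+\beta+\gamma$. If $\|X\|\le b$, rescaling gives the same results with $(\alpha,\beta,\gamma,\varepsilon)$ replaced by $(b^2\alpha,b^2\beta,b^2\gamma,b\varepsilon)$.

## IV. Theoretical Analyses

We prove the upper bound first and the lower bounds second. The letters $c,C$ denote positive absolute constants that may change from line to line.

### A. Generalization Bound

Put $\Gamma=\Lambda+\varepsilon^2/\rho^2$, $L=\Gamma\ln n+\ln(1/\delta)$, and

$$\Psi(s,\lambda)=\sqrt{\frac{\lambda L}{s}}+\frac Ls+\Big(\frac{\lambda^2\Lambda L\ln^2n}{\rho s^2}\Big)^{1/3}.$$

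**Theorem 1:** There is an absolute constant $C_*$ with the following property. Let $0<\delta<1$, $0\le\varepsilon\le\sqrt\Lambda$, and

$$\frac{C_*\Lambda\ln^4n}{\min(p,u)}\le\rho\le1.\tag{3}$$

With probability at least $1-\delta$, every $\varepsilon$-stationary $\omega$ satisfies

$$R(\omega)-\hat R^\rho(\omega)\le C_*\big[\pi_+\Psi(p,\hat E_P(\omega))+\Psi(u,\hat E_U(\omega))\big].\tag{4}$$

The proof needs one definition and four lemmas. We use the following notation. Let $x_1,\dots,x_N$, with $N\le2n$, be points in the unit ball. Give them weights $\mu_i>0$ with $\sum_i\mu_i\le3$, and losses $\phi_i$ whose derivatives are $6\Lambda$-Lipschitz. Let $K$ be the convex hull of the points $\pm x_i$, and put

$$|w|_X=\max_i|w^\top x_i|,\qquad\Sigma=\sum_i\mu_ix_ix_i^\top,$$

$$F_\nu(\omega)=\omega+\sum_i\nu_i\mu_i\phi_i'(\omega^\top x_i)x_i\qquad(\nu\in[0,2]^N).$$

Fix an integer $d\ge72\Lambda$. Let $\Pi$ be the orthogonal projection onto the complement of the top $d$ eigenvectors of $\Sigma$, with $\Pi=0$ if the dimension is at most $d$.

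**Definition 2 (Correctable Vector):** Given $V\subseteq\{1,\dots,N\}$ and $W\ge1$, let

$$Z=\{v\in[-1,1]^V:\|v\|_1\le W\},$$

$$\mathcal F=\{(w^\top\Pi x_j)_{j\in V}:w\in K\}\cap[-1/d,1/d]^V,$$

and $\|a\|_{\mathcal F}=\max_{f\in\mathcal F}\langle a,f\rangle$. A vector $a\in\mathbb R^V$ is *$(q,h)$-correctable* if $\|a+qv\|_{\mathcal F}\le h$ for some $v\in Z$.

Since $Z$ is convex and symmetric, the parameters $q,h$ add when vectors are added, and either may be increased. Since $\mathcal F$ is an intersection of two polytopes, linear programming duality gives

$$\|a\|_{\mathcal F}=\min_{a=a'+a''}\Big(\Big|\Pi\sum_ja_j'x_j\Big|_X+\frac{\|a''\|_1}{d}\Big).\tag{5}$$

**Lemma 3 (Size of Stationary Points):** For $\phi\in\{\phi_P,\phi_U\}$, the derivative $\phi'$ is $6\Lambda$-Lipschitz and $|\phi'(0)|\le2\Lambda$. If $\|\nabla J(\omega)\|\le\sqrt\Lambda$, then $\|\omega\|\le3\sqrt\Lambda$, and the average of $\phi'(\omega^\top x)^2$ over the corresponding sample is at most $16\Lambda^2$.

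*Proof:* Differentiation gives the first sentence, as well as $|\phi_U'(z)|\le3\Lambda$ and $|z\phi_U'(z)|\le2\Lambda$. Also, $z\phi_P'(z)\ge\phi_P(z)-\alpha$. Substituting these into $\omega^\top\nabla J(\omega)\le(\Lambda+\|\omega\|^2)/2$ gives

$$\frac12\|\omega\|^2+\frac1p\sum_{x\in\mathcal P}\phi_P(\omega^\top x)\le\frac72\Lambda.$$

The claims follow because $(\phi_P')^2=4\alpha\phi_P$. □

**Lemma 4 (Covering Numbers, cf. [16], [17]):** Let $A,B$ be sets of at most $2n$ vectors in the unit ball, let $|w|_B=\max_{x\in B}|w^\top x|$, and let $m\ge1$ be an integer.

1. The set $\operatorname{conv}(\pm A)$ is covered by $(4n+1)^m$ Euclidean balls of radius $m^{-1/2}$.
2. A Euclidean ball of radius $r\sqrt m$ is covered by $(4n+1)^m$ balls of $|\cdot|_B$-radius $r$.
3. For $0<r\le1$, every subset of $\operatorname{conv}(\pm A)$ contains an $r$-net of itself in $|\cdot|_B$ of size at most $n^{C/r}$.

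*Proof:* For 1), write a point as the mean of a random element of $\pm A$. The average of $m$ independent copies has mean squared error at most $1/m$.

For 2), center the ball at zero. While $|w|_B>r$, subtract $rx$ for some $x\in\pm B$ with $w^\top x>r$. Each step lowers $\|w\|^2$ by more than $r^2$, so there are at most $m$ steps. Use the sum of the subtracted vectors as the center.

For 3), apply 1) and then 2) with $m=\lceil2/r\rceil$ to obtain balls of radius $1/m$. Choose one point of the subset from each ball that meets it. □

**Lemma 5 (Short List of Solutions):** Let $\Lambda\le n$ and $r\ge1/n$, and fix $\nu$. Consider all $\omega$ with $\|\omega\|\le3\sqrt\Lambda$ that admit a decomposition

$$F_\nu(\omega)=\zeta_1+\zeta_2+\zeta_3,\qquad|\Pi\zeta_1|_X\le r,\quad\|\zeta_2\|\le r\sqrt d,\quad\zeta_3\in rdK.\tag{6}$$

They are covered by $n^{C_0d}$ balls of $|\cdot|_X$-radius $3r$, where $C_0$ is an absolute constant.

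*Proof:* Fix one decomposition for each $\omega$. By a volume bound in dimension at most $d$ and Lemma 4(1), the set splits into $n^{Cd}$ cells such that any $\omega,\tilde\omega$ in one cell satisfy

$$\|\Delta-\Pi\Delta\|\le r,\qquad\|\zeta_3-\tilde\zeta_3\|\le2r\sqrt d,\qquad\text{where }\Delta=\omega-\tilde\omega.$$

Let $G=F_\nu(\omega)-F_\nu(\tilde\omega)-\Delta$. Then

$$\Delta=(\Delta-\Pi\Delta)+\Pi(\zeta_1-\tilde\zeta_1)+\Pi(\zeta_2-\tilde\zeta_2+\zeta_3-\tilde\zeta_3)-\Pi G.\tag{7}$$

Write $\|w\|_\Sigma^2=w^\top\Sigma w$. We have $\|w\|_\Sigma\le\sqrt3|w|_X$, and $\operatorname{tr}\Sigma\le3$ gives $\|\Pi w\|_\Sigma\le\sqrt{3/d}\,\|w\|$. By the Cauchy–Schwarz inequality, $w^\top\Pi G\le12\Lambda\|\Delta\|_\Sigma\|\Pi w\|_\Sigma$ for every $w$. Hence

$$\|\Pi G\|\le\frac{\sqrt{3d}}6\|\Delta\|_\Sigma.$$

Taking $\Sigma$-seminorms in (7) gives $\|\Delta\|_\Sigma\le7\sqrt3\,r+\|\Delta\|_\Sigma/2$, and so $\|\Pi G\|\le7r\sqrt d$. By (7) again, $\Delta$ is a vector of $|\cdot|_X$-seminorm at most $2r$ plus a vector of Euclidean norm at most $12r\sqrt d$. Apply Lemma 4(2) with $m=144d$ in each cell. □

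**Lemma 6 (Noise Is Correctable):** Let $v\in Z$, $q>0$, and $y\ge0$. Let $\xi_j$, $j\in V$, be independent and centered, with $|\xi_j|\le1$ and $\mathbb E\xi_j^2\le q|v_j|$. With probability at least $1-e^{-y}$, the vector $\xi$ is $(q/8,h)$-correctable with $h=C(\ln^3n+y/d)$.

*Proof:* Put $S(f)=q\sum_j|v_jf_j|$ and $\mathcal F_0=\{f\in\mathcal F:S(f)\le8h\}$. Let $r_i=2^{-i}/d$ for $0\le i\le\lceil\log_22n\rceil$. By Lemma 4(3) with $B=\{\Pi x_j:j\in V\}$, the set $\mathcal F_0$ contains an $r_i$-net in the supremum norm of size at most $n^{C/r_i}$. For $i=0$, use $\{0\}$.

Write each $f\in\mathcal F_0$ as a telescoping sum along its nearest net points. An increment at level $i$ has supremum norm at most $3r_i$ and $S$-value at most $16h$. Its inner product with $\xi$ therefore has variance at most $48hr_i$.

Set $y_i=y+C\ln n/r_i$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-y}$ every such inner product, at every level $i$, is at most $\sqrt{96hr_iy_i}+2r_iy_i$. The remainder after the last level contributes at most $1$. Summing over levels,

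$$\sup_{f\in\mathcal F_0}\langle\xi,f\rangle\le C\big(\sqrt{h\ln^3n}+\sqrt{hy/d}+\ln^2n+y/d\big)\le h,$$

provided that the constant in $h$ is large enough.

Any other $f\in\mathcal F$ enters $\mathcal F_0$ after multiplication by $8h/S(f)$. Thus $\langle\xi,f\rangle\le h+S(f)/8$ on all of $\mathcal F$. The minimax theorem now gives

$$\min_{v':\,|v_j'|\le|v_j|\ \forall j}\|\xi+(q/8)v'\|_{\mathcal F}=\max_{f\in\mathcal F}\big(\langle\xi,f\rangle-S(f)/8\big)\le h.\qquad□$$

**Proof of Theorem 1:** By (2), we may treat one sample at a time, conditioning on the other. Denote its size, loss, and errors by $s,\phi,E,\hat E$. For the unlabeled sample, first replace $x$ by $-x$ and $\phi_U(z)$ by $\phi_U(-z)$, which leaves $J$ unchanged. It suffices to show that, with probability at least $1-\delta/2$,

$$E(\omega)-\hat E(\omega)\le C\Psi(s,\hat E(\omega))\quad\text{for all $\varepsilon$-stationary }\omega.\tag{8}$$

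Set

$$d=\Big\lceil72\Gamma+\frac{\ln(1/\delta)}{\ln n}\Big\rceil,\qquad D=(C_0+4)d\ln n,\qquad k=\frac{\rho s}{32\Lambda},$$

$$T(W)=\sqrt{WD}+(W^2D\ln^2n/k)^{1/3}.$$

Then $D\le CL$ and $\varepsilon\le\rho\sqrt d/8$. By (3), we also have $k\ge C_*\ln^4n/32$, $\Lambda\le n$, and $\rho/8\ge1/n$. We will choose a large constant $C_1$ and then $C_*$. The constants $C$ in Steps 2–5 depend on neither.

*Step 1: Symmetrization.* Draw a ghost sample of size $s$. Let $M=s\hat E(\omega)$, and let $M'$ count the ghost points with $\omega^\top x\le0$. We claim that, with probability at least $1-\delta/4$, every $\varepsilon$-stationary $\omega$ satisfies

$$M'-M\le C_1T(M+M').\tag{9}$$

Suppose that (9) holds. If $M'\le2M$, then $M'-M\le C_1T(3M)$. Otherwise $M'/2\le C_1T(2M')$, which forces $M'\le CD$ because $k\ge\ln^2n$. In both cases, $M'-M\le Cs\Psi(s,M/s)$.

For any $\omega$ chosen from the training data, $M'$ is binomial, and its median is at least $sE(\omega)-1$. Applying this to a violator of (8) shows that (8) fails with at most twice the probability that (9) fails. It remains to prove the claim.

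Condition on the pooled training and ghost points $x_1,\dots,x_{2s}$, and give them weights $\mu_j=1/s$. Append the other sample with weights $1/(n-s)$, and always take $\nu_i=1$ on it. For $\sigma\in\{\pm1\}^{2s}$, let $F_\sigma$ denote $F_\nu$ with $\nu_j=(1+\sigma_j)/2$. The training sample is $\{j:\sigma_j=1\}$ for a uniformly random balanced $\sigma$, and then $F_\sigma=\nabla J$.

For each balanced $\sigma$ violating (9), fix a witness $\omega=\omega(\sigma)$. Put $z_j=\omega^\top x_j$ and

$$g_j=1\{\sigma_j=-1,\ z_j\le0\}-1\{\sigma_j=1,\ z_j\le\rho\}.$$

Let $\mathcal B_W$ consist of these $\sigma$ with $\|g\|_1=W$, where $1\le W\le2s$. On $\mathcal B_W$ we have $W\ge\sum_jg_j>C_1T(W)$, so we may assume that $D/W\le C_1^{-2}$. We will show that, for independent uniform signs,

$$P(\mathcal B_W)\le10\,n^{C_0d}e^{-D}=10\,n^{-4d}.\tag{10}$$

Such signs are balanced with probability at least $1/(2s+1)$. Since $n^{-d}\le\delta$ and $d\ge72$, summing (10) over $W$ proves the claim.

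*Step 2: Locating the points near the boundary.* Choose a uniformly random subset $H\subseteq\{1,\dots,2s\}$, and put $\nu_j=(1+\sigma_j)1\{j\in H\}$. For fixed $\sigma\in\mathcal B_W$, Lemma 3 gives

$$\mathbb E_H\|F_\nu(\omega)-F_\sigma(\omega)\|^2\le16\Lambda^2/s.$$

Also, $\sum_{j\notin H}g_j$ has variance $W/4$. By the Markov and Chebyshev inequalities, with probability at least $1/2$,

$$\|F_\nu(\omega)\|\le\varepsilon+\frac{8\Lambda}{\sqrt s},\qquad\sum_{j\notin H}g_j\ge\frac{C_1}2T(W)-\sqrt W.\tag{11}$$

Fix an $H$ for which (11) holds on at least half of $\mathcal B_W$, and keep only those $\sigma$.

Condition on the signs in $H$, which determine $\nu$. Let $\theta=\rho+8\Lambda/\sqrt{sd}$. By Lemma 5, every remaining witness is within $3\theta$ of one of $n^{C_0d}$ fixed centers. Restrict attention to one center $\omega_0$, and set

$$V=\{j\le2s:\ j\notin H,\ |\omega_0^\top x_j|\le4\theta\}.$$

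For $j\notin H\cup V$, we have $g_j=-\sigma_j1\{\omega_0^\top x_j<0\}$. At most $W$ of these terms are nonzero, unless no $\sigma$ remains. By Hoeffding's inequality, their sum is at most $\sqrt{2WD}$ outside an event of probability $e^{-D}$. Discard that event and condition on all signs outside $V$. Every remaining $\sigma$ satisfies

$$\sum_{j\in V}g_j\ge\frac{C_1}4T(W),\qquad|z_j|\le7\theta\quad(j\in V).\tag{12}$$

To obtain (10), it suffices to show that these $\sigma$ form at most a fraction $4e^{-D}$ of $\{\pm1\}^V$. From now on, vectors are indexed by $V$, and their products and absolute values are taken coordinatewise.

*Step 3: A balanced random modification.* Put $\tau=D/T(W)$. Then

$$\tau\le1/C_1,\qquad\tau^2W\le D,\qquad\tau^3W^2\ln^2n/k\le D^2.\tag{13}$$

Let $m=\lceil\log_22n\rceil$, $q_0=\tau$, and $q_l=2^{3-l}\tau$ for $l\ge1$, so that $\sum_lq_l\le9\tau$.

By (5) and Lemma 4(3) with $A=\{\Pi x_j:j\in V\}$, the set $Z$ contains a net $\mathcal N$ of $\|\cdot\|_{\mathcal F}$-radius $k/(16m\tau)$ with

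$$\ln|\mathcal N|\le C(\ln n+\tau W\ln^2n/k).$$

Let $y=D+\ln|\mathcal N|$. By (13),

$$\tau\sqrt{Wy}\le CD,\qquad\tau y\le CD.\tag{14}$$

By Hoeffding's inequality and Lemma 6, outside an event of probability $2e^{-D}$, every $v\in\mathcal N$ satisfies

$$\langle\sigma,v\rangle\ge-\sqrt{2Wy},\qquad\sigma|v|\text{ is }\big(\tfrac18,\,C(\ln^3n+y/d)\big)\text{-correctable}.\tag{15}$$

Discard that event, and call the remaining set $\mathcal B'$. We must show that $|\mathcal B'|\le2e^{-D}2^{|V|}$.

Fix $\sigma\in\mathcal B'$. The *forward process* draws sets $I_0,\dots,I_m\subseteq V$ in order. Write $a^l=\sum_{i\le l}\sigma1_{I_i}$. Round $l$ has two parts.

1. If $l=0$, set $v^0=\sigma g\in Z$. Otherwise, let $v^l$ minimize $\|a^{l-1}+q_lv\|_{\mathcal F}$ over $v\in\mathcal N$, with a fixed rule for ties.
2. Put each $j\in V$ into $I_l$ independently with probability $2q_l(\sigma_jv_j^l)_+$.

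Conditionally on the earlier rounds,

$$\sigma1_{I_l}=q_lv^l+q_l\sigma|v^l|+\xi^l,\tag{16}$$

where $\xi^l$ has independent centered coordinates with variances at most $2q_l|v_j^l|$.

Let $h=C\ln^3n$. By Lemma 6, except with probability $(m+1)e^{-D}$, every $\xi^l$ is $(q_l/4,h)$-correctable. For $l\ge1$, the vector $q_l\sigma|v^l|$ is $(q_l/8,h)$-correctable by (14) and (15).

On this event, (16) shows that $a^0$ is $(q_1,h)$-correctable. Suppose that $a^{l-1}$ is $(q_l,h')$-correctable. The choice of $v^l$ gives

$$\|a^{l-1}+q_lv^l\|_{\mathcal F}\le h'+k/(4m).$$

By (16), $a^l$ is then $(q_{l+1},\,h'+k/(4m)+2h)$-correctable. Since $q_{m+1}W\le1$, induction yields

$$\|a^m\|_{\mathcal F}\le k/4+C\ln^4n.$$

Let $I=\bigcup_lI_l$. We have $\mathbb E|I|\le18\tau W$ and

$$\mathbb E\|a^m-\sigma1_I\|_1\le\sum_{l<l'}\mathbb E|I_l\cap I_{l'}|\le\sum_{l<l'}4q_lq_{l'}W\le CD.$$

Now apply Markov's inequality, (5), and $D/d\le C\ln n$. For large $C_*$, with probability at least $1/2$,

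$$|I|\le144\tau W,\qquad\|\sigma1_I\|_{\mathcal F}\le k.\tag{17}$$

Call a run of positive probability *good* if it satisfies (17).

*Step 4: Recovering the witness.* For a good run, let $\sigma'$ be $\sigma$ with the signs in $I$ reversed. Then

$$F_{\sigma'}(\omega)=F_\sigma(\omega)-\frac1s\sum_{j\in I}\sigma_j\phi'(z_j)x_j.$$

By (5) and (17), we can write $\sigma1_I=a'+a''$ with $|\Pi\sum_ja_j'x_j|_X\le k$ and $\|a''\|_1\le kd$. Set

$$\zeta_1=-\frac{\phi'(0)}s\sum_ja_j'x_j,\qquad\zeta_2=F_\sigma(\omega),$$

$$\zeta_3=-\frac{\phi'(0)}s\sum_ja_j''x_j-\frac1s\sum_{j\in I}\sigma_j\big(\phi'(z_j)-\phi'(0)\big)x_j.$$

Then $|\Pi\zeta_1|_X\le\rho/16$ and $\|\zeta_2\|\le\rho\sqrt d/8$. By (12), the coefficients of $\zeta_3$ have total absolute value at most $\rho d/16+42\Lambda\theta|I|/s$. By (13), $\tau W\le\min(2s/C_1,\sqrt{2sD})$. Therefore

$$\frac{42\Lambda\theta|I|}s\le C\Lambda\Big(\frac\rho{C_1}+\frac{\Lambda\sqrt{\ln n}}s\Big)\le\frac{\rho d}{16}$$

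for large $C_1$ and $C_*$. Thus (6) holds for $F_{\sigma'}$ with $r=\rho/8$.

Lemma 5 supplies a list $\mathcal L(\sigma')$ of at most $n^{C_0d}$ vectors, determined by $\sigma'$ alone, that contains some $\omega'$ with $|\omega'-\omega|_X\le3\rho/8$. We take the list to be nonempty for every $\sigma'$.

*Step 5: Counting.* From any $\sigma'$, define a *reverse process*. It picks $\omega'$ uniformly from $\mathcal L(\sigma')$ and sets

$$\tilde v_j^0=-1\{\omega'^\top x_j\le\rho/2\}.$$

It then draws $I_0,\dots,I_m$ in order, putting each $j$ into $I_l$ independently with probability $2q_l(-\sigma_j'\tilde v_j^l)_+$. For $l\ge1$, it computes $\tilde v^l$ by the forward rule, with $-\sum_{i<l}\sigma'1_{I_i}$ in place of $a^{l-1}$. Let $Q_\sigma$ and $\tilde Q_{\sigma'}$ be the laws of $\mathbf I=(I_0,\dots,I_m)$ under the two processes.

Consider a good run from $\sigma$ to $\sigma'$, and suppose that the reverse process picks the $\omega'$ of Step 4. Along this run, $\tilde v^l=v^l$ for $l\ge1$, because $-\sigma'=\sigma$ on $I$. Moreover, $\sigma_j\tilde v_j^0\ge g_j=\sigma_jv_j^0$, because $|\omega'-\omega|_X<\rho/2$.

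Fix $j$ and $l$, and write $\upsilon=\sigma_jv_j^l$. The ratio of the reverse to the forward probability of the decision about $j$ in round $l$ is at least $1$ if $j\in I_l$. It is at least $1-2q_l$ if $j\in I\setminus I_l$. If $j\notin I$, it is at least

$$\frac{1-2q_l(-\upsilon)_+}{1-2q_l\upsilon_+}\ge\exp(2q_l\upsilon-4q_l^2|\upsilon|).$$

In the first two cases, the ratio is at least $\exp(2q_l\upsilon-6q_l)$. Multiplying these bounds and using (12)–(15) and (17), we obtain

$$\begin{aligned}\ln\frac{\tilde Q_{\sigma'}(\mathbf I)}{Q_\sigma(\mathbf I)}&\ge-C_0d\ln n+\sum_{l=0}^m\big(2q_l\langle\sigma,v^l\rangle-4q_l^2W-6q_l|I|\big)\\&\ge-D+\frac{C_1}2\tau T(W)-16\tau\sqrt{2Wy}-C\tau^2W\\&\ge(C_1/2-C)D\ \ge\ D\end{aligned}$$

for large $C_1$. The map $(\sigma,\mathbf I)\mapsto(\sigma',\mathbf I)$ is injective, so

$$\frac{|\mathcal B'|}2\le\sum_{\sigma\in\mathcal B'}\ \sum_{\mathbf I\text{ good}}Q_\sigma(\mathbf I)\le e^{-D}\sum_{\sigma'}\sum_{\mathbf I}\tilde Q_{\sigma'}(\mathbf I)=e^{-D}2^{|V|}.$$

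This proves (10), and hence Theorem 1. □

If $\varepsilon\le\rho\sqrt\Lambda$ and $\rho^2\ge\Lambda\ln^3n/s$, the third term of $\Psi$ is at most the first, and the order of $\Psi$ does not depend on $\rho$. If a sample has no margin errors, its term is $O(L/s)$ throughout the range (3). At the other extreme, $\varepsilon=\sqrt\Lambda$ recovers the second row of Table I. Choosing $t$ from a finite grid, as in [1], only requires dividing $\delta$ by the size of the grid. The same applies to $\rho$ and $\varepsilon$.

### B. Lower Bounds

**Theorem 7:** There are absolute constants $c,C>0$ with the following property. Let $\Lambda\ge C$, $0<\pi_+\le1/4$, $t=2\pi_+-1$, $0<\rho\le1/4$, and

$$\frac{C\,\Gamma\ln^2n}{\min(p,u)}\le\lambda\le\frac12.$$

Let $(s,\varpi,\hat E)$ be either $(p,\pi_+,\hat E_P)$ or $(u,1,\hat E_U)$. In each case below, there are a distribution on the unit ball and weights with $1+\alpha+\beta+\gamma\le\Lambda$ such that, with probability at least $1/4$, some $\omega$ of the stated kind satisfies

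$$\hat E(\omega)\le\lambda,\qquad R(\omega)-\hat R^\rho(\omega)\ge c\,\varpi\,\eta.$$

1. If $\rho\ge\Lambda/(16s)$ and $\varepsilon\ge\rho\sqrt\Lambda$, then $\omega$ is $\varepsilon$-stationary and $\eta=\sqrt{\lambda\Gamma/s}+(\lambda^2\Lambda\Gamma/(\rho s^2))^{1/3}$.
2. If $\rho\ge\Lambda/(16s)$ and $\lambda=1/2$, then $\omega$ is a global minimizer and $\eta=\sqrt{\Lambda/s}+(\Lambda/(\rho s^2))^{1/3}$.
3. If $\rho<\Lambda/(16s)$, then $\omega$ is a global minimizer and $\eta=1$.

*Proof:* Call the selected sample *active*. For a parameter $\kappa>0$, make the following choices.

- If $\mathcal P$ is active, set $(\alpha,\gamma)=(\kappa,0)$, $w=\omega$, and $\ell(z)=(1-z)_+^2$.
- If $\mathcal U$ is active, set $(\alpha,\gamma)=(0,\kappa)$, $w=-\omega$, and $\ell(z)=(\Phi(-z)-t)_+^2$.

In both cases, $\ell'$ is $3$-Lipschitz, $\ell'(0)\le-1/2$, and $\ell'\le-2/5$ on $[0,1/4]$. Also, $\ell(\pm1)\le4$ and $\ell(-z)>\ell(z)$ for $z>0$.

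Let $\mathbf e_0,\dots,\mathbf e_m$ be orthonormal. Give both classes mass $1-\lambda$ at $\mathbf e_0$ and mass $\lambda/(2m)$ at each of $\pm\mathbf e_1,\dots,\pm\mathbf e_m$. Let $n_j^\pm$ count the active points at $\pm\mathbf e_j$, and put $n_j=n_j^++n_j^-$ and $\Delta_j=n_j^+-n_j^-$. Let $u_j$ count the unlabeled points on axis $j$. Then $J=\sum_jJ_j(w_j)$, where

$$J_j(z)=\frac{z^2}2+\frac\kappa s\big(n_j^+\ell(z)+n_j^-\ell(-z)\big)+\frac{\beta u_j}ue^{-3z^2}.$$

Let $\epsilon_j$ be the sign of $\Delta_j$, with $\epsilon_j=1$ at a tie. Comparing $J_j(z)$ with $J_j(-z)$ shows that some global minimizer has $\epsilon_jw_j\ge0$ for all $j$. We always start from such a minimizer and seek a point with

$$\epsilon_jw_j>\rho\qquad(0\le j\le m).\tag{18}$$

*The gap under (18).* Every $m$ used for 1) and 2) will satisfy $C\le m\le c\lambda s/\ln n$. Given $n_j\ge1$, the binomial small-ball bound states that

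$$P(|\Delta_j|\le a\mid n_j)\le Ca/\sqrt{n_j}\qquad(a\ge1,\ j\ge1).\tag{19}$$

By the Chernoff, Chebyshev, and Markov inequalities and (19), with probability at least $0.9$ all $n_j$ are within a factor $2$ of their means, and

$$\sum_{j\ge1}n_j\le\lambda s+10\sqrt{\lambda s},\qquad\sum_{j\ge1}|\Delta_j|\ge c\sqrt{m\lambda s}.$$

We work on this event. Under (18), the active sample has $E=\lambda/2$ and $\hat E=\sum_{j\ge1}(n_j-|\Delta_j|)/(2s)$. Thus $E-\hat E\ge c\sqrt{\lambda m/s}$, and in particular $\hat E\le\lambda$.

For the other sample, the margin error is the frequency of a set of probability $1-\lambda/2$ that is determined by the active sample. By the Berry–Esseen theorem, this frequency is at most its mean with probability at least $0.45$. When that happens, equality in (2) gives

$$R-\hat R^\rho\ge c\,\varpi\sqrt{\lambda m/s}.\tag{20}$$

Each construction below secures (18) at an additional cost of at most $0.1$ in probability.

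*Part 1).* Take $\beta=0$ and $\kappa=\min(\Lambda,m)/2$. Then $J_0'<0$ on $[0,1/4]$, so $w_0>\rho$. For $j\ge1$, the derivative $J_j'$ is $4$-Lipschitz.

Call $j$ *weak* if $|w_j|\le\rho$. Moving a weak coordinate to $2\rho\epsilon_j$ leaves its partial derivative at most $8\rho$ in absolute value. Hence we can secure (18) and $\varepsilon$-stationarity whenever the number of weak coordinates is at most

$$m_1=\lfloor\varepsilon^2/(64\rho^2)\rfloor\ge\Gamma/256.$$

Taking $m=m_1$ in (20) gives the first term.

For the second term, take

$$m=\Big\lfloor c\Big(\frac{\Lambda G\sqrt\lambda}{\rho\sqrt s}\Big)^{2/3}\Big\rfloor\tag{21}$$

with $G=\Gamma$. If $m<\Lambda$, the second term is at most a constant times the first. Otherwise $\kappa=\Lambda/2$ and

$$|w_j|\ge\frac{|J_j'(0)|}4\ge\frac{\Lambda|\Delta_j|}{16s}\qquad(j\ge1).\tag{22}$$

By (19) and (22), the conditional expectation of the number of weak coordinates, given the counts $n_j$, is at most

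$$\frac{Cm^{3/2}\rho\sqrt s}{\Lambda\sqrt\lambda}\le\frac G{10^4},$$

if the constant in (21) is small. With probability at least $0.9$, there are therefore at most $G/10^3\le m_1$ of them. Also, $m\le c(16G\sqrt{\lambda s})^{2/3}\le c\lambda s/\ln n$, as required. Now (20) gives the second term. We use whichever construction gives the larger bound.

*Part 2).* With $G=1$ in (21), the preceding argument leaves no weak coordinate, so the global minimizer itself satisfies (18). This gives the second term, unless $m<\Lambda$, in which case the first term dominates.

For the first term, take $\beta=\Lambda/2$, $\kappa=1/20$, and $m=\lfloor\Lambda/8\rfloor$. With probability at least $0.9$, all $B_j=\beta u_j/u$ are at least $1$. For $|z|\le1/4$,

$$J_j(z)\ge0.82B_j>0.7+0.05B_j\ge J_j(1).$$

The global minimizer therefore satisfies (18), and (20) applies.

*Part 3).* Take $\beta=0$ and $\kappa=\Lambda/2$, and make both classes uniform on $\pm\mathbf e_1,\dots,\pm\mathbf e_m$. For large $m$, all $n$ points lie on distinct axes with probability at least $1/2$. Then (22) still holds, so every active point has margin greater than $\rho$. All other coordinates of the minimizer vanish.

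Since $R$ counts a zero score as an error, as in [1], we have $R\ge1-s/m$. On the other hand, $\hat R^\rho$ equals $1-\pi_+$ if $\mathcal P$ is active and $\pi_+$ if $\mathcal U$ is active. The gap is at least $\varpi/2$ for large $m$. □

In the range of Theorem 7, the term $\Gamma/s$ is dominated by $\sqrt{\lambda\Gamma/s}$. Part 1) therefore matches each summand of (4), up to logarithms and at constant confidence, jointly in $s,\rho,\lambda,\Lambda$, and $\varepsilon$. Part 2) shows that the nonconvex loss costs $\sqrt{\Lambda/s}$ even under exact optimization. Part 3) shows that only the logarithms can be removed from the lower limit in (3). These are worst-case statements over distributions and loss weights, and the examples use no constant bias feature.

## V. Conclusion

We have bounded the generalization gap of all approximate stationary points of the nonconvex LLSVM objective. For sufficiently accurate solutions, the bound removes the factor $1/\rho$ from the theorem of [1] and from the optimal norm-based bound [7]. It also lowers the smallest useful margin from order $\sqrt{\Lambda/s}$ to the optimal order $\Lambda/s$, up to logarithms.

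Two gaps remain. We have not optimized the logarithmic factors. In addition, for $\varepsilon<\rho\sqrt\Lambda$, our lower bound covers constant $\lambda$ and differs from the third term of the upper bound by a factor $\Lambda^{1/3}$. Norm-based bounds also remain preferable when $\rho$ is constant or $\|\omega\|^2\ll\rho^2\Lambda$, as may happen when $\gamma$ dominates and $t\approx0$. In those cases one can take the smaller of the two bounds.

## References

[1] C. Gong, T. Liu, J. Yang, and D. Tao, "Large-margin label-calibrated support vector machines for positive and unlabeled learning," *IEEE Trans. Neural Netw. Learn. Syst.*, 2019, doi: 10.1109/TNNLS.2019.2892403.

[2] M. C. du Plessis, G. Niu, and M. Sugiyama, "Analysis of learning from positive and unlabeled data," in *Proc. NIPS*, 2014.

[3] G. Niu, M. C. du Plessis, T. Sakai, Y. Ma, and M. Sugiyama, "Theoretical comparisons of positive-unlabeled learning against positive-negative learning," in *Proc. NIPS*, 2016.

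[4] F. Mansouri and S. Ben-David, "Learning from positive and unlabeled examples: Finite size sample bounds," arXiv:2507.07354, 2025.

[5] P. L. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: Risk bounds and structural results," *J. Mach. Learn. Res.*, vol. 3, 2002.

[6] A. Grønlund, L. Kamma, and K. G. Larsen, "Near-tight margin-based generalization bounds for support vector machines," in *Proc. ICML*, 2020.

[7] K. G. Larsen and N. Schalburg, "Tight generalization bounds for large-margin halfspaces," arXiv:2502.13692, 2025.

[8] S. Hanneke and A. Kontorovich, "Sharp margin-based generalization bounds for realizable SVM," arXiv:2609.17845, 2026.

[9] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[10] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy, "Sharper bounds for uniformly stable algorithms," in *Proc. COLT*, 2020.

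[11] T. Nguyen-Cung and B. T. Nguyen, "Logarithmic-free moment and generalization bounds for uniformly stable algorithms," arXiv:2608.09870, 2026.

[12] P. Dewasurendra, "The sharp tail of uniform stability," arXiv:2608.24098, 2026.

[13] T. Liu, G. Lugosi, G. Neu, and D. Tao, "Algorithmic stability and hypothesis complexity," in *Proc. ICML*, 2017.

[14] R. Herbrich and R. C. Williamson, "Algorithmic luckiness," *J. Mach. Learn. Res.*, vol. 3, 2002.

[15] S. Sachs, T. van Erven, L. Hodgkinson, R. Khanna, and U. Şimşekli, "Generalization guarantees via algorithm-dependent Rademacher complexity," arXiv:2307.02501, 2023.

[16] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, vol. 2, 2002.

[17] R. C. Williamson, A. J. Smola, and B. Schölkopf, "Generalization performance of regularization networks and support vector machines via entropy numbers of compact operators," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

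[18] B. D. McKay, "Subgraphs of random graphs with specified degrees," *Congr. Numer.*, vol. 33, 1981.

[19] R. Alweiss, Y. P. Liu, and M. Sawhney, "Discrepancy minimization via a self-balancing walk," in *Proc. STOC*, 2021.
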